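# Tight Lower Bounds for Dynamic Algebraic Path Properties in Graphs of Given Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee, Ibsen-Jensen, Pavlogiannis and Goyal analyze recursive state machines with a dynamic algorithm for graphs of constant treewidth. It changes an edge weight or answers a path query with $O(\log n)$ semiring operations. For treewidth $t$, a variant of their method costs $O(t^3\log(2n/t))$ per update and $O(t^2\log(2n/t))$ per query. We prove matching lower bounds in the semiring model, where answers must be built from the weights by semiring operations and all other computation is free. The bounds are unconditional. They apply to amortized, zero-error randomized algorithms that work over every semiring and support arbitrary weight changes.

The optimal cost of an update followed by a query is $\Theta(t^3\log(2n/t))$. On general graphs it is $\Theta(n^3)$, and on planar graphs it is $\Theta(n^{3/2})$, so in both cases recomputation from scratch is optimal. For acyclic graphs we obtain a tight bound that holds even for shortest paths, provided the algorithm does not branch on the weights. Finally, a family of connected symmetric graphs admits polylogarithmic cost if and only if its treewidth is polylogarithmic.

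## 1 Introduction

*Algebraic path properties.* In the algebraic path problem, the edges of a graph carry weights from a semiring. The distance from $u$ to $v$ is the sum, over all walks from $u$ to $v$, of the product of the weights on the walk. Shortest paths, reachability probabilities, path expressions and distributive dataflow analyses are all instances.

*Dynamic algorithms and RSMs.* Chatterjee, Ibsen-Jensen, Pavlogiannis and Goyal [1] study this problem on recursive state machines (RSMs) whose control flow graphs have constant treewidth. Their main tool [1, Theorem 2] preprocesses a graph with $O(n)$ semiring operations. It then supports weight updates and pair queries with $O(\log n)$ operations each.

*Two questions.* We ask how far this tool can be improved.

- *The cost of one edge.* An update changes one weight, yet the algorithm recomputes whole tables along a path of the tree decomposition. This makes the cost cubic in the treewidth $t$. Over a field, a change of one matrix entry has rank one and can be propagated at quadratic cost. Is a similar saving possible over semirings?
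- *The role of treewidth.* Can another method be fast on graphs of large treewidth?

| Graphs | Optimal $U+Q$ | Lower bound holds over | Reference |
|---|---|---|---|
| Treewidth at most $t$, $t\ge2$ | $\Theta(t^3\log(2n/t))$ | $\mathsf{Lang}$, $\mathsf{Mon}$, $\mathsf{Prob}^\dagger$ | Theorem 2 |
| All | $\Theta(n^3)$ | the same | Corollary 1 |
| Acyclic, treewidth at most $t$ | $\Theta(\min\{nt,\ t^3\log(2+n/t^2)\})$ | also $\mathsf{Trop}^\dagger$, $\mathsf{Rel}^\dagger$ | Theorem 3 |
| Planar | $\Theta(n^{3/2})$ | $\mathsf{Lang}$ | Corollary 2 |

**Table 1.** Update cost $U$ plus query cost $Q$ on the worst $n$-node graph of each class. The semirings are defined in Section 2.1. A dagger restricts the bound to *oblivious* algorithms, which do not branch on weights. The dynamic algorithm of [1] is oblivious.

*Our contributions.* All costs count semiring operations.

1. *(Updates.)* We prove the bounds of Table 1, and a tradeoff. Unless a query costs $\Omega(nt^2)$, which pays for a computation from scratch, an update must cost
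$$\Omega\Big(t^3\log\Big(2+\frac{nt^2}{Q+t^3}\Big)\Big).$$
This holds even if the same pair is always queried. It is tight for every $Q\ge t^2\log(2n/t)$.
2. *(Queries.)* If updates cost $O(t^3\log(2n/t))$ and $n/t$ is large enough, then queries must cost $\Omega(t^2\log(2n/t))$. This holds already for oblivious shortest path algorithms on acyclic graphs (Theorem 3).
3. *(Every graph.)* Over the semiring of languages, every connected symmetric graph of treewidth $t$ requires $U+Q=\Omega(\log n+t^2/\log^2(2t))$. If the graph excludes a fixed minor, it requires $\Omega(t^3)$ (Theorem 4).

The hard graphs of Theorems 2 and 3 have one entry and one exit, so they are RSMs without boxes. Those bounds therefore apply to same-context queries in RSMs with changing weights.

*Technical contribution.* When the weights are independent symbols, an update makes every stored value that mentions the old weight useless. We show that every correct computation contains many values that mention many edges. A product gate pins three nodes of a random walk, while the remaining edges of its subwalk stay free. Counting pairs of a gate and a free edge yields the factor $t^3$ and the logarithm together. A gate whose subwalk starts at the queried source pins only two nodes. On cyclic graphs we avoid such gates by repeating a cycle many times. On acyclic graphs they do help, which explains the different bound.

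*A static consequence.* Over the semiring of languages, a single distance in the symmetric $k\times k$ grid needs $\Omega(k^3)$ operations. Thus nested dissection is optimal among all algorithms in the semiring model, and not only among elimination orders.

### 1.1 Related Work

*Dynamic algorithms.* Dynamic path queries under bounded treewidth are treated in [1, 2, 3]. Our upper bounds use the same ideas and only make the dependence on $t$ explicit. On general graphs, subtraction [4] and comparisons [5] allow updates in $\tilde O(n^2)$ time or less. Our cubic bound shows that such results cannot extend to all semirings.

*Dynamic lower bounds.* Logarithmic lower bounds for partial sums are known in the semigroup model [6] and the cell-probe model [7]. See [8] for products in groups. For constant $t$, a logarithmic bound is therefore not new. Dynamic matrix problems over fields have unconditional $\Omega(n)$ bounds [9], and shortest paths under weight changes have conditional bounds [10]. We know of no earlier bound that is cubic in the treewidth or in the number of nodes. Charging a stored value to the update that invalidates it is an idea of Fredman [11].

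*Static lower bounds.* Jerrum and Snir [12] prove exact bounds for semiring computations, including iterated matrix products. We use their ideas of counting over parse trees and of passing to monomials of least degree. Kluk and Nederlof [13] prove static tropical circuit bounds in terms of pathwidth for other problems. Repeating a cycle to expose a star goes back to Ehrenfeucht and Zeiger [14], who bound the size of regular expressions without sharing. Cubic bounds for elimination orders on grids appear in [15, 16].

## 2 Definitions

Logarithms are to base 2. We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. For $1\le t<n$ we put $\lambda=\log(2n/t)$.

### 2.1 Semirings

We consider semirings $(\Sigma,\oplus,\otimes,\bar0,\bar1)$ in which countable sums exist and obey the associative, commutative and distributive laws. The closure is $x^*=\bigoplus_{i\ge0}x^i$. We use five examples.

1. $\mathsf{Lang}$ consists of the sets of words over a countably infinite alphabet of *letters*, with union and concatenation.
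2. $\mathsf{Mon}$ is its commutative version, whose elements are sets of monomials.
3. $\mathsf{Prob}=([0,\infty],+,\cdot)$ expresses reachability probabilities.
4. $\mathsf{Trop}=([0,\infty],\min,+)$ expresses shortest paths. Through $x\mapsto2^{-x}$ it also expresses most probable paths.
5. $\mathsf{Rel}$ consists of the binary relations on a three-element set, with union and composition. These are distributive flow functions on three data facts.

### 2.2 Graphs and tree decompositions

Graphs are directed and have no self-loops. A graph is *symmetric* if the reverse of each edge is also an edge; the two have separate weights. The distance $d(u,v)$ is the sum of the weights of all walks from $u$ to $v$.

A *tree decomposition* is a tree of node sets, called bags. Each edge must lie in some bag, and the bags containing a given node must form a nonempty subtree. The *treewidth* is the least possible size of a largest bag, minus one.

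**Definition 1 (Layered graphs and rings).** The graph $D(k,L)$ has layers $V_0,\dots,V_L$ of $k$ nodes each, and all edges from $V_i$ to $V_{i+1}$. These $Lk^2$ edges are the *layer edges*. An entry $s$ has edges to all of $V_0$, and an exit $z$ has edges from all of $V_L$. For $L\ge3$, the ring $R(k,L)$ is obtained by identifying $V_L$ with $V_0$.

The bags $V_i\cup V_{i+1}$, with one more bag for each of $s$ and $z$, show that $D(k,L)$ has treewidth at most $2k-1$. Adding $V_0$ to every bag shows that $R(k,L)$ has treewidth at most $3k-1$.

### 2.3 Problems

A graph is fixed. An *update* replaces the weight of one edge, and a *query* asks for some $d(u,v)$. Requests arrive online.

**Definition 2 (Semiring model).** An algorithm stores $\bar0$, $\bar1$ and all weights it receives. At unit cost it may apply $\oplus$, $\otimes$ or $^*$ to stored values and store the result. Such a step is a *gate*. Every answer must be a stored value. Memory and all other computation, including inspection of the values, are free. The algorithm may use random bits but must always be correct.

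The algorithm has *costs $(U,Q)$* if there is a finite $P$ such that every sequence of $a$ updates and $q$ queries creates at most $P+aU+qQ$ gates in expectation. Thus costs are amortized and preprocessing is unrestricted. The algorithm is *oblivious* if its choice of gates and of returned values does not depend on the weights.

## 3 Algorithms for Preprocess, Update and Query

This section records the upper bounds that we will match.

**Clusters.** Take a binary tree decomposition of width at most $t$ with $O(n)$ bags, in which each bag has at most one node missing from its parent [1, Theorem 1]. Assign each edge to one bag that contains it.

Frederickson's multilevel partition [17] groups the bags into connected *clusters*, each left by at most three tree edges. Level 0 has $O(n/t)$ clusters of at most $t$ bags. Each higher cluster is the union of one or two clusters of the previous level. The number of clusters falls by a constant factor per level, so there are $O(\lambda)$ levels.

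A node is a *port* of a cluster if it occurs in bags both inside and outside the cluster. The *local nodes* of a level-0 cluster are all its nodes. Those of a higher cluster are the ports of its children. In both cases there are $O(t)$ local nodes.

**Stored matrices.** For local nodes $a,c$ of a cluster $X$, let $N_X(a,c)$ be the total weight of the nonempty walks from $a$ to $c$ that use only edges of $X$ and have no port of $X$ as an intermediate node. At level 0, let $A_X$ be the weight matrix of the edges of $X$. At higher levels, let it be the sum of the children's matrices $N$, each restricted to that child's ports.

Cutting a walk at its visits to local nodes decomposes it uniquely into walks counted by $A_X$. Hence Kleene's algorithm, pivoting on the set $S$ of local nodes that are not ports, computes $N_X$ from $A_X$ with $O(t^3)$ operations.

**Theorem 1.** *Consider any semiring and any $n$-node graph of treewidth at most $t$. After $O(nt^2)$ preprocessing operations, the following costs are achievable.*

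1. *For any $Q\ge t^2\lambda$, queries cost $O(Q)$ and updates cost $O(t^3\log(2+nt^2/(Q+t^3)))$.*
2. *If the graph is acyclic, updates and queries cost $O(\min\{nt,\ t^3\log(2+n/t^2)\})$.*

*Proof.* (1) Let $j$ be the lowest level that has at most $Q/t^3$ clusters above it. Then $j=O(\log(2+nt^2/(Q+t^3)))$. An update recomputes one cluster on each level up to $j$.

A query $(u,v)$ first recomputes all clusters above level $j$. It then temporarily adds edges $(u',u)$ and $(v,v')$ of weight $\bar1$, and treats the new nodes $u',v'$ as ports. This adds a row or a column to $O(\lambda)$ matrices. A new row is given by
$$N_X(u',c)=A_X(u',c)\oplus\bigoplus_{b\in S}A_X(u',b)\otimes N_X(b,c),$$
and columns are symmetric. Each costs $O(t^2)$ operations. The answer is the entry $(u',v')$ of the top cluster.

(2) On an acyclic graph, one pass in topological order answers a query with $O(1)$ operations per edge. This gives $O(nt)$. If $n\ge t^2$, we may instead maintain the clusters up to the first level with at most $t$ clusters, which is level $O(\log(2+n/t^2))$. After $u'$ and $v'$ are added as above, the port matrices of that level describe an acyclic graph with $O(t^3)$ edges. The query makes its pass on this graph. ∎

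**Remark 1 (Increments).** Updates of the special form $w\leftarrow w\oplus x$ are cheaper. If $A_X$ gains the product of a column $p$ and a row $q$, then $N_X$ gains $p'\gamma^*q'$, where
$$p'(a)=p(a)\oplus\bigoplus_{b\in S}N_X(a,b)p(b),\qquad q'(c)=q(c)\oplus\bigoplus_{b\in S}q(b)N_X(b,c),\qquad \gamma=\bigoplus_{b\in S}q(b)p'(b).$$
This is the Sherman–Morrison formula, obtained by routing the new term through one extra pivot node. So increments cost $O(t^2\lambda)$. Over idempotent semirings, the updates made by the RSM preprocessing of [1] are increments. Our lower bounds concern arbitrary replacements, as supported by [1, Theorem 2].

## 4 Lower Bounds for Updates

We first reduce to symbolic weights and set up the counting. We then apply it to rings.

A *letter algorithm* over $\mathsf{Mon}$ or $\mathsf{Lang}$ has to be correct only when every weight it receives is a new letter.

**Lemma 1.** *Each of the following yields a letter algorithm over $\mathsf{Mon}$ with no more gates of any kind:*

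1. *an algorithm over $\mathsf{Lang}$ or $\mathsf{Mon}$, or an oblivious algorithm over $\mathsf{Prob}$;*
2. *on $D(k,L)$, an oblivious algorithm over $\mathsf{Trop}$ or $\mathsf{Rel}$.*

*Proof.* For $\mathsf{Lang}$, let the letters commute. In the oblivious cases, fix the requests and random bits, and evaluate the resulting gates on letters.

For $\mathsf{Prob}$, an answer is a power series with coefficients in $\mathbb N\cup\{\infty\}$. For all small positive weights it agrees with the convergent series of walks. The two series therefore have the same coefficients, and so the same monomials.

For $\mathsf{Trop}$, evaluate the gates in $\mathsf{Mon}$. The tropical answer is the least weight of a monomial of the returned set $M$. All paths between the queried nodes have the same number $p$ of edges.

Given $\mu\in M$, assign weight 0 to its letters and 1 to all others. The distance must be 0, so $\mu$ contains a path of current letters. Given a path, assign weight 1 to its letters and $p+1$ to all others. Some $\mu\in M$ has weight $p$. Since $\mu$ contains a path, it equals the given path.

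Thus the monomials of least degree in $M$ are exactly the paths. Now keep only the monomials of least degree at every gate. A product remains a product, a sum becomes a sum or one of its operands, and a closure becomes $\bar1$.

For $\mathsf{Rel}$, evaluate the gates in $\mathsf{Lang}$. We may assign to each letter its transition relation in any nondeterministic automaton with three states. So such an automaton accepts a returned word if and only if it accepts a path between the queried nodes. Three states suffice to test for the empty word, for a given first or last letter, and for a given factor of length one or two. Hence every returned word is such a path. One state suffices to test that only letters of a given path occur. Hence every such path is returned. ∎

From now on we consider letter algorithms. The *support* of a gate is the set of letters in its value. A gate is *live* if all these letters are current weights, and we then identify them with edges. An update *kills* the live gates whose support contains the updated edge.

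**Lemma 2 (Amortization).** *Run rounds consisting of one query followed by a random set of updates of expected size $\beta$. As the number of rounds grows, the expected number of gates created per round has upper limit at most $\beta U+Q$. The same holds for the number of gates killed.*

*Proof.* In $r$ rounds, at most $P+r(\beta U+Q)$ gates are created in expectation. Letters never return, so each gate is killed at most once. ∎

The updates of a round will always be drawn independently of the past.

**Derivations.** A *derivation* of a word or monomial is a tree that shows how the gates produce it. A sum node has one child, a product node has two, and a closure node has any number. A stored value is *useful* for an answer if it occurs in a derivation of some element of that answer.

For a monomial $\mu$, let $\partial\mu(v)$ be the number of its edges that enter $v$ minus the number that leave $v$, counted with multiplicity.

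**Lemma 3.** *A useful gate $g$ is live. Over $\mathsf{Mon}$, all its monomials have the same boundary $\partial g$. Over $\mathsf{Lang}$, all its nonempty words are walks with the same first node and the same last node. These two nodes coincide if $g$ contains the empty word.*

*Proof.* Take a derivation in which $g$ occurs, and replace the subtree at $g$ by a derivation of any other element of $g$. The result belongs to the answer. It is therefore a walk of current letters between the queried nodes, or the monomial of such a walk. The part outside the subtree has not changed, and all claims follow. ∎

Until Section 6 we work over $\mathsf{Mon}$.

**Colors and anchors.** For a useful product gate $g=g_1\otimes g_2$, let $Z(g)$ be the set of nodes where $\partial g_1$ or $\partial g_2$ is nonzero. It depends only on $g$.

Suppose $g$ derives $\mu_1\mu_2$, with $\mu_i$ from $g_i$, and all edges of $\mu_1\mu_2$ lie on a simple path or cycle $C$. Then $Z(g)$ lies on $C$. Color each edge of $C$ by the pair in $\{0,1\}^2$ that records whether it occurs in $\mu_1$ and in $\mu_2$. *A node between two edges of different colors belongs to $Z(g)$.*

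We will let $C$ choose its node in each layer uniformly and independently. For a gate $g$ we fix $j\in\{2,3\}$ nodes of $Z(g)$ in distinct layers, independently of $C$, and call them *anchors*. Let $\sigma(g)$ be the number of layer edges in the support of $g$.

Put $Y_g=0$ if $C$ misses an anchor. Otherwise, let $Y_g$ count the layer edges of $C$ that lie in the support of $g$ and have no endpoint in the layer of an anchor. Such an edge and the anchors prescribe nodes in $j+2$ layers. Hence
$$\Pr[Y_g>0]\le k^{-j},\qquad \mathbb E\,Y_g\le\sigma(g)\,k^{-j-2}.\tag{1}$$
If $g$ derives a monomial on $C$ with $a$ distinct layer edges, then $Y_g\ge a-2j$.

**Lemma 4.** *In a full binary tree with $L$ leaves, let $|x|$ be the number of leaves below $x$. With sums over internal nodes, $\sum_x|x|\ge L\log L$. For real $1\le\ell\le L$,*
$$\sum_x\min(|x|,\ell)\ge L\log\ell-\ell.$$

*Proof.* The first sum is the total depth of the leaves, so its bound follows from Kraft's inequality. For the second, let $a_1,\dots,a_r$ be the sizes of the maximal subtrees with at most $\ell$ leaves. There are $r-1$ nodes above them. The sum is thus at least $\sum_i(a_i\log a_i+\ell)-\ell$. Finally, $a\log a+\ell\ge a\log\ell$ because $\ell/a\ge\log(\ell/a)$. ∎

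**Lemma 5.** *After a query $(s,z)$ on $R(k,L)$, the live product gates satisfy, for all $1\le\ell\le L$,*
$$\sum_g\min(\sigma(g),k^2\ell)\ge k^5L(\log\ell-8).$$

*Proof.* Fix a cycle $C$ with one node in each layer.

*Isolating the cycle.* Consider a derivation of the walk that enters $C$ from $s$, traverses it $N$ times, and leaves to $z$. If all closure nodes derived the empty monomial, the degree would be at most $2^G$, where $G$ is the number of gates. So for large $N$, some closure node derives a nonempty monomial.

Take a lowest such node, and a child of it that derives a nonempty monomial $\mu$. The closure gate contains both $\mu$ and the empty monomial, so $\partial\mu=0$ by Lemma 3. Hence $\mu$ is a positive power of $C$.

In the derivation of $\mu$, delete the subtrees that derive the empty monomial and contract nodes with one child. What remains is a binary tree of product gates. Its leaves are edges of $C$, and every edge of $C$ occurs.

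*Removing repetitions.* Order the children of each node so that the left child has at least as many distinct edges as the right child. Mark the leftmost occurrence of each edge. Call a node *branching* if both its subtrees contain a marked leaf. The branching nodes form a full binary tree on the $L$ marked leaves. Let $|x|$ count the marked leaves below $x$.

At a branching node, the right child has an edge that the left child lacks. By the ordering, the left child also has an edge that the right child lacks. So the colors $(0,1)$ and $(1,0)$ occur, and neither child contains all of $C$. In particular, every branching node except the top one misses an edge of $C$, so it also has the color $(0,0)$. The color then changes at least three times around $C$. Thus $|Z(g)|\ge3$ for its gate $g$, and we give $g$ three anchors.

These non-top nodes carry distinct gates. Indeed, two of them with the same gate cannot be nested. Their monomials have the same boundary, so their multiplicities differ by a constant along $C$. Both miss an edge, so the monomials are equal. Then the node further right contains no marked leaf, a contradiction.

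*Counting.* By Lemma 4, every cycle $C$ satisfies
$$\sum_g\min(Y_g,\ell)\ \ge\sum_{x\text{ branching, not top}}\big(\min(|x|,\ell)-6\big)\ \ge\ L\log\ell-2\ell-6L\ \ge\ L(\log\ell-8).$$
For random $C$, (1) gives $\mathbb E\min(Y_g,\ell)\le k^{-5}\min(\sigma(g),k^2\ell)$. Taking expectations proves the lemma. ∎

These lemmas give the main result of the section.

**Theorem 2.** *Consider algorithms over $\mathsf{Lang}$ or $\mathsf{Mon}$, or oblivious algorithms over $\mathsf{Prob}$, with costs $(U,Q)$. The following hold even if only $(s,z)$ is queried and only product gates are counted.*

1. *On $R(k,L)$ we have $U+Q\ge k^3(\log L-8)$.*
2. *There is $c>0$ with the following property. For all sufficiently large $n$ and all $2\le t<n$, some $n$-node graph of treewidth at most $t$ forces $U+Q\ge ct^3\lambda$. On the same graph, $Q\le cnt^2$ implies*
$$U\ge c\,t^3\log\Big(2+\frac{nt^2}{Q+t^3}\Big).$$

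*Proof.* (1) After each query, update one uniformly random layer edge. This kills $\sum_g\sigma(g)/(Lk^2)$ product gates in expectation. Apply Lemmas 1, 2 and 5 with $\ell=L$.

(2) Take $R(k,L)$ with $k=\max(1,\lfloor t/2^{13}\rfloor)$ and $L=\lfloor(n-2)/k\rfloor$, padded with isolated nodes. Then $k=\Theta(t)$, $L=\Theta(n/t)$ and $L\ge2^{12}$. The first claim follows from part 1.

For the tradeoff, update each layer edge independently with probability $p=1/(k^2\ell)$ after each query, so that $\beta=L/\ell$. A live gate is killed with probability $1-(1-p)^{\sigma(g)}\ge\frac12\min(1,p\sigma(g))$. Lemmas 2 and 5 give
$$U+\frac{\ell}{L}\,Q\ge\frac{k^3}{2}(\log\ell-8).$$
Choose $\ell=Lk^3/\max(Q,k^3)=\Theta(nt^2/(Q+t^3))$. If $c$ is small enough, then $2^{12}\le\ell\le L$. Since $\ell Q/L\le k^3$, we obtain $U\ge\frac12k^3(\log\ell-10)\ge\frac1{12}k^3\log\ell$. ∎

Part 1 has the exact leading constant. A balanced tree of matrix products, followed by one matrix closure, maintains $d(s,z)$ with $k^3(\log L+O(1))$ multiplications per update. It does so even when an update replaces all $k^2$ weights between two layers.

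Taking $t=n-1$ gives the following.

**Corollary 1 (General graphs).** *For the algorithms of Theorem 2, the optimal value of $U+Q$ on the worst $n$-node graph is $\Theta(n^3)$. It is attained by rerunning Kleene's algorithm.*

## 5 Lower Bounds for Acyclic Graphs and Shortest Paths

On $D(k,L)$, no nonempty monomial has boundary zero. So useful closure gates contain only the empty monomial. After deleting empty subtrees and contracting, a derivation of a path becomes a binary tree of product gates with one leaf per edge. We call it a *parse* of the path. Different edge sets of a path have different boundaries, so the nodes of a parse carry distinct gates.

**Intuition.** An algorithm can now multiply a vector from the entry by one matrix after another, at cost $k^2$ per step. However, an update kills all later steps of such a chain. The next lemma shows that chains of about $k$ steps are the most that can be exploited.

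**Lemma 6.** *On $D(k,L)$, every letter algorithm has $U+Q\ge k^3(\log(L/k)-9)$. If $L\ge2^{15}$, it also has $U+Q\ge\min(k^3/4,\ k^2L/4000)$.*

*Proof.* Query $(s,z)$ and take a parse of a uniformly random path. Call a node *outer* if it contains the first or the last edge of the path, and *inner* otherwise. This is determined by the boundary of its gate. Let $|x|$ count the layer edges below $x$.

At an internal node other than the root, three colors occur, so the color changes at least twice. At an inner node the first and last colors are $(0,0)$, so it changes at least three times. Give these outer gates two anchors and the inner gates three. By (1), $\sum_g\sigma(g)\ge\mathbb E\,B$, where
$$B=k^5\sum_{x\text{ inner}}(|x|-6)_++k^4\sum_{x\text{ outer, not root}}(|x|-4)_+$$
and the sums range over internal nodes. Updating one random layer edge per round gives $U+Q\ge(\min B)/(Lk^2)$, with the minimum over all parses.

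Let the maximal inner subtrees have sizes $a_1,\dots,a_r$, which sum to $L$. Let $d_i\ge1$ be the number of outer ancestors of the $i$th subtree. The outer nodes lie on two root-to-leaf paths, so each value occurs at most twice among the $d_i$. Hence $\sum_i2^{-d_i/k}\le2k/\ln2<3k$.

The sum of $|x|$ over all outer nodes is $\sum_ia_id_i$, of which the root contributes $L$. There are $L$ internal nodes besides the root. Lemma 4 and the log-sum inequality give
$$\frac{B}{k^5}\ge\sum_ia_i\Big(\log a_i+\frac{d_i}{k}\Big)-7L\ge L\log\frac{L}{3k}-7L\ge L\Big(\log\frac Lk-9\Big).$$

For the second bound, suppose first that the subtrees with $a_i\ge12$ contain at least $L/2$ leaves. Their roots alone give $B\ge k^5L/4$. Otherwise $r\ge L/22$, and $\sum_id_i\ge r^2/4\ge L^2/2000$. Then $B\ge k^4(L^2/2000-5L)\ge k^4L^2/4000$. ∎

We next consider queries with varying endpoints. A fast query must assemble a long path from few stored pieces. Keeping enough such pieces makes updates expensive.

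**Lemma 7.** *Let $L$ be even and $K\ge12$. On $D(k,L)$, every letter algorithm has*
$$Q+\frac{U}{Kk}\ge k^2\Big(\frac{\log L}{\log K+7}-2\Big).$$

*Proof.* In each round, choose $i$ uniformly from $\{0,\dots,L/2-1\}$ and a uniformly random path $C$ from $V_i$ to $V_{i+L/2}$. Query its endpoints. Then, with probability $\beta=1/(Kk)$, update one random layer edge.

Fix the state before the query, and let $\Phi$ be the sum of $\sigma(g)$ over its live gates. Let $F$ be the expected number of gates created by the query. The expected number $\kappa$ of gates killed in the round is at least $\beta\Phi/(Lk^2)$.

In a parse of $C$, call the maximal subtrees without newly created gates *pieces*. If there are $r$ pieces, then there are $r-1$ new nodes. For each new node other than the root, $Z(g)$ contains two intermediate nodes of $C$. The algorithm sees only the endpoints, so a given new gate occurs in this way with probability at most $k^{-2}$. Therefore
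$$\mathbb E\,r\le2+F/k^2.\tag{2}$$

Order the pieces by their first edges. Let piece $j$ have $a_j$ edges, the first at position $\delta_j\ge1$ of $C$. Then $\delta_j\le1+a_1+\dots+a_{j-1}$, so telescoping gives $\prod_j(1+a_j/\delta_j)\ge L/2$. Since $\log(1+y)\le\log(2K)+\log_+(y/K)$, we get
$$\log(L/2)\le r\log(2K)+\sum_j\log_+\frac{a_j}{K\delta_j}.\tag{3}$$

A piece that contributes to the last sum has more than 12 edges. Its root is an old live product gate $g$. The boundary $\partial g$ determines the number of edges between any two consecutive layers. It thus determines the size $a$ of the piece and the layer where the piece starts.

Extending the coloring by $(0,0)$ beyond both ends of $C$ shows that $|Z(g)|\ge3$, so we give $g$ three anchors. All of $C$, including its endpoints, is independent of the old gates. By (1) and Markov's inequality, for each fixed $i$ the gate $g$ is the root of such a piece with probability at most
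$$\Pr[Y_g\ge a/2]\le\frac{2\sigma(g)}{ak^5}.$$

Different values of $i$ give different positions $\delta$, and $\sum_{\delta\ge1}\log_+(y/\delta)\le y\log e\le3y/2$. So the last sum in (3) has expectation at most
$$\sum_g\frac2L\cdot\frac{2\sigma(g)}{ak^5}\cdot\frac{3a}{2K}=\frac{6\Phi}{KLk^5}\le\frac{6\kappa}{k^2}.$$

Now take expectations in (3), use (2), and average over the rounds. With $T=\beta U+Q$, Lemma 2 yields $\log(L/2)\le(2+T/k^2)\log(2K)+6T/k^2$. This implies the claim. ∎

**Theorem 3.** *For all sufficiently large $n$ and all $1\le t<n$, there is an acyclic $n$-node graph of treewidth at most $t$ on which the following hold. They apply to algorithms over $\mathsf{Lang}$ or $\mathsf{Mon}$, and to oblivious algorithms over $\mathsf{Trop}$, $\mathsf{Prob}$ or $\mathsf{Rel}$.*

1. *$U+Q=\Omega(\min\{nt,\ t^3\log(2+n/t^2)\})$.*
2. *For each $A>0$ there is $c_A>0$, depending only on $A$, such that $n\ge t/c_A$ and $U\le At^3\lambda$ imply $Q\ge c_At^2\lambda$.*

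*Proof.* Take $k=\max(1,\lfloor t/2^{16}\rfloor)$ and the largest even $L$ with $k(L+1)+2\le n$. Pad $D(k,L)$ with isolated nodes and apply Lemma 1. We have $k=\Theta(t)$, $L=\Theta(n/t)$ and $L\ge2^{15}$.

(1) If $L\ge2^{10}k$, use the first bound of Lemma 6. Otherwise its second bound is $\Omega(k^2L)=\Omega(nt)$.

(2) We have $U/(Kk)=O(Ak^2\lambda/K)$. Choose $K$, depending only on $A$, so that this is at most $k^2\lambda/(4(\log K+7))$. When $n/t$ is large, $\log L\ge\lambda/2$. Lemma 7 then gives
$$Q\ge k^2\Big(\frac{\lambda}{4(\log K+7)}-2\Big),$$
and the claim follows for small enough $c_A$. ∎

## 6 Lower Bounds for Every Symmetric Graph

So far we have chosen the graph. We now let $G$ be any connected symmetric graph with $n\ge2$ nodes, and fix any query pair $(s,z)$. We work over $\mathsf{Lang}$.

Lemma 3 associates three nodes $a(g),b(g),c(g)$ with a useful product gate whose operands both contain nonempty words. They are the start of the first factor, the junction, and the end of the second factor. The nonempty words of a useful closure gate are closed walks at one node. We let $a(g),b(g),c(g)$ all be that node.

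**Lemma 8.** *Let $W=W_1\cdots W_L$ be a closed walk cut into nonempty parts, with indices read modulo $L$, and let $M\ge2$ be an integer. After the query $(s,z)$, there are a live gate $g$ and integers $i_1<i_2<i_3$ such that:*

1. *$i_2-i_1<M$, $\ i_3-i_2<M$ and $i_3-i_1\ge M$;*
2. *$a(g),b(g),c(g)$ lie on $W_{i_1},W_{i_2},W_{i_3}$, respectively;*
3. *the support of $g$ contains all edges of $W_j$ for $i_1<j<i_3$.*

*Proof.* The answer contains a word $\alpha W^N\omega$ for every $N$, where $\alpha$ and $\omega$ are fixed walks. Take a derivation of it and delete the empty subtrees. Replace each closure node by a balanced binary tree on its children, and label the new nodes with the closure gate. Contract nodes with one child.

The number of gates does not depend on $N$, so the resulting binary tree has depth $O(\log N)$. The factor $W^N$ is therefore a concatenation of the words of $O(\log N)$ subtrees. For large $N$, one of these words is arbitrarily long.

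Number the parts of $W^N$ consecutively. Give each position between letters the index of the part containing the next letter, and give the final position the next unused index. The *span* of a subtree inside $W^N$ is the index of its right end minus that of its left end. Leaves have span at most 1, and spans add.

Take a minimal subtree inside $W^N$ of span at least $M$. Both its children have span between 1 and $M-1$. Its gate, with the indices of its left end, junction and right end, has the stated properties. ∎

**Lemma 9.** *If $G$ has a $k\times k$ grid minor with $k\ge2$, then $U+Q\ge k^3/120$. Moreover, any single computation of $d(s,z)$ on letters has at least $k^3/120$ gates.*

*Proof.* Let $X_r$ be the union of the branch sets in row $r$ and column $r$ of the minor. These $k$ sets are connected and pairwise intersecting, and each node lies in at most two of them. Fix an edge $f_r$ inside each $X_r$.

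Choose $r_1,\dots,r_5$ uniformly and independently. Form a closed walk $W_1\cdots W_5$ in which $W_i$ stays inside $X_{r_i}$ and uses $f_{r_i}$. Apply Lemma 8 with $M=3$. The differences $(i_2-i_1,i_3-i_2)$ are $(1,2)$, $(2,1)$ or $(2,2)$, which leaves 15 patterns modulo 5. For each pattern, fix an index $j\ne i_2$ strictly between $i_1$ and $i_3$. The four indices are distinct modulo 5.

Let $p(g)$ be the fraction of indices $r$ for which $f_r$ lies in the support of $g$. By independence, a fixed gate fits a fixed pattern with probability at most $(2/k)^3p(g)$. Some live gate always fits some pattern, so $\sum_gp(g)\ge k^3/120$.

This sum is at most the number of gates. It is also the expected number of gates killed by updating a random $f_r$, so Lemma 2 applies. ∎

For arbitrary graphs we use the following consequence of the approximate max-flow min-cut theorem for node capacities [18], as derived in [19, Section 3].

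> A graph of sufficiently large treewidth $t$ has a set $X$ of $\Theta(t)$ nodes, and a distribution on $x$–$y$ paths for each $x,y\in X$, with the following property. If $x,y$ are independent and uniform in $X$, then each node lies on the random path with probability $O((\log t)/t)$.

**Lemma 10.** *If $G$ has treewidth $t$, then $U+Q=\Omega(\log n+t^2/\log^2(2t))$.*

*Proof.* All $m\ge n$ edges occur in the answer. Choose an in-tree that connects their letters to the answer through useful gates. The support of each gate in this tree contains the letters below it. By Lemma 4, the supports have total size at least $m\log m$. So a uniformly random update kills at least $\log m$ gates in expectation. This proves the claim for bounded $t$.

For large $t$, split $X$ into halves $X_0$ and $X_1$. Choose $x_1,\dots,x_8$ independently, with $x_i$ uniform in $X_{i\bmod2}$. Given these, draw independent random paths $W_i$ from $x_i$ to $x_{i+1}$, with indices modulo 8. Each $W_i$ is nonempty and contains any given node with probability at most $\rho=O((\log t)/t)$.

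In each round, update the first edge of an independent copy of $W_1$ or $W_2$, chosen by a fair coin. Let $p(g)$ be the probability that this kills $g$.

Apply Lemma 8 with $M=4$. Then $i_3-i_1\in\{4,5,6\}$, which leaves 24 patterns for $(i_1,i_3)$. In each pattern, the paths $W_{i_1}$, $W_{i_1+2}$ and $W_{i_3}$ depend on disjoint random choices. The first contains $a(g)$, the second lies in the support of $g$, and the third contains $c(g)$. A fixed gate thus fits a fixed pattern with probability at most $2\rho^2p(g)$. Hence $\sum_gp(g)\ge1/(48\rho^2)$, and Lemma 2 applies. ∎

For every fixed $H$, an $H$-minor-free graph of treewidth $t$ has a grid minor of side $\Omega(t)$ [20]. With Lemmas 9 and 10 and Theorem 1, this proves the following.

**Theorem 4.** *Let $G$ be any connected symmetric graph with $n\ge2$ nodes and treewidth $t$. Over $\mathsf{Lang}$, the optimal value of $U+Q$ on $G$ is*
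$$\Omega\big(\log n+t^2/\log^2(2t)\big)\qquad\text{and}\qquad O(t^3\lambda).$$
*If $G$ excludes a fixed minor, the lower bound improves to $\Omega(\log n+t^3)$. In particular, a family of connected symmetric graphs admits polylogarithmic cost over all semirings if and only if its treewidth is polylogarithmic.*

Nested dissection computes a distance in a planar graph with $O(n^{3/2})$ operations [16]. Applying Lemma 9 to the square grid gives the matching bound.

**Corollary 2 (Planar graphs).** *Over $\mathsf{Lang}$, on the worst $n$-node planar graph, both the cost of one distance computation and the optimal value of $U+Q$ are $\Theta(n^{3/2})$.*

## 7 Conclusions

In the semiring model, the dynamic method of [1], implemented as in Section 3, is optimal in both the number of nodes and the treewidth. Replacing one weight costs as much as recomputing a path of clusters. On the worst general and planar graphs, it costs as much as starting again.

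These are bounds on semiring operations, not on running time in general. For shortest paths they cover only oblivious algorithms, and they do not cover plain reachability. Whether oblivious algorithms over the Boolean semiring also need cost cubic in $t$ remains open. So does the question of whether the exponent 2 in Theorem 4 can be raised to 3 for every graph.
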